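\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Convex Synthesis of Transient-Optimal Algorithms for Strongly Convex Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the design of first-order methods that come as close as possible to the minimizer of a smooth and strongly convex function in a prescribed number of steps. Abdelsamed, Gramlich, Ebenbauer and Scherer showed that the joint search for such a method and a causal Zames--Falb multiplier is equivalent to a semidefinite program. We prove their theorem, including the recovery formulas, from a single identity between two quadratic forms, which replaces their chain of transformed matrix inequalities. As a supplement, we solve the program explicitly for every horizon and gradient delay, and we show that the restriction to causal multipliers does not increase the optimal value.
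\end{abstract}

\section{INTRODUCTION}
\noindent An optimization algorithm that runs inside a controller is stopped when the sampling period ends. What matters is then the error after a fixed number of iterations, which an asymptotic rate does not determine. Designing an algorithm for this criterion means searching for its coefficients and for a certificate of its performance at the same time. Since the two sets of unknowns multiply each other, the search is not convex as it stands.

Two lines of research have found ways around this obstacle. In performance estimation~\cite{DT14,THG17}, Drori and Teboulle obtained a semidefinite program (SDP) by merging step sizes and multipliers into new variables. Taylor and Drori~\cite{TD23} treated strongly convex functions by first subtracting a quadratic from the objective, and then relaxing and linearizing the design problem. The outcome is the Information-Theoretic Exact Method (ITEM), which meets the oracle lower bound of~\cite{DT22}.

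The second line regards an algorithm as a feedback system and describes the gradient by integral quadratic constraints (IQCs)~\cite{LRP16}. For asymptotic rates, Scherer and Ebenbauer~\cite{SE21} convexified the synthesis by combining causal Zames--Falb multipliers with the Youla parametrization. The finite-horizon counterpart is the main theorem of Abdelsamed et al.~\cite[Thm.~2]{AGES26}. Its proof passes through four intermediate matrix inequalities, using a congruence, a linear fractional parametrization, two further substitutions and a Schur complement.

This paper makes two contributions. The main one is a shorter proof of that theorem. The correspondence between the old and the new variables is necessarily the one of~\cite{AGES26}, because it is part of the statement. We write it as a pair of equations without inverses, and insert the signals of the algorithm directly into the quadratic form of the final linear matrix inequality (LMI). What comes out is the original constraint minus a square, and the theorem follows.

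The second contribution is not needed for the first. We compute the optimal value of the SDP and show that noncausal multipliers cannot lower it. This proves the agreement with the bound of ITEM and the staircase profile under delays, which~\cite{AGES26} reports numerically. Without delay, the value can also be deduced from~\cite{TD23,DT22}. The idea of deriving lower bounds from the certificate alone appears in work of Grimmer, Jo and Park~\cite{GJP26} on smooth convex functions, and in~\cite{VGGT26} for gradient norms of strongly convex functions. With delay, waiting for each gradient is known to be optimal in order of magnitude~\cite{ASS20}; see~\cite{GRAB26} for a method that does not wait.

Section~\ref{sec:class} fixes the functions, algorithms and multipliers, and Section~\ref{sec:problem} states the design problem. Section~\ref{sec:main} contains the proof of the main theorem. The explicit solution follows in Section~\ref{sec:exact}, and Section~\ref{sec:conclusion} concludes. No result of the works cited above is assumed.

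\textbf{Notation:} The horizon is $\tau\geq1$, and rows and columns are indexed by $0,\dots,\tau-1$. We write $\one\in\R^\tau$ for the all-ones vector and $\He(A):=A+A^\T$. For symmetric matrices and quadratic forms, $\prec0$ and $\preceq0$ mean negative definite and negative semidefinite. Inequalities between vectors hold entrywise. A matrix $A$ acts on signals with values in $\R^d$ as $A\otimes I_d$. Optimal values are understood as infima.

\section{Objective functions and algorithms}\label{sec:class}
\noindent We work in the setting of~\cite{AGES26}, with constants $0<\mu<L$.

\begin{definition}
The class $\cS_{\mu,L}$ consists of all $f:\R^d\to\R$ for which $f-\frac{\mu}{2}\|\cdot\|^2$ and $\frac{L}{2}\|\cdot\|^2-f$ are convex.
\end{definition}

Every such function is differentiable and has exactly one minimizer $z_\star$.

\begin{definition}
For an integer $r\geq0$, let $\cL^r$ be the set of $A\in\R^{\tau\times\tau}$ with $A_{tj}=0$ for $t<j+r$. Matrices in $\cL^0$ are called causal, and those in $\cL^1$ strictly causal.
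\end{definition}

Causal matrices are lower triangular. Hence their inverses, when they exist, are causal, and multiplication by a causal matrix maps $\cL^r$ into itself.

An algorithm is a pair $G_1\in\cL^1$, $G_2\in\R^{1\times\tau}$. From an initial point $\xi\in\R^d$ it produces the query points $z(0),\dots,z(\tau-1)$ and the terminal iterate $y\in\R^d$ through
\begin{equation}\label{eq:alg}
z=\one\xi+G_1w,\qquad y=\xi+G_2w,
\end{equation}
in feedback with $w(t)=\nabla f(z(t))$. Subtracting $z_\star$ from $\xi$, $y$ and every $z(t)$ preserves~\eqref{eq:alg} and replaces $f$ by $f(\cdot+z_\star)\in\cS_{\mu,L}$. We therefore assume $z_\star=0$ throughout.

\begin{definition}
The set $\cM_\tau$ of doubly hyperdominant matrices consists of all $M\in\R^{\tau\times\tau}$ with $M\one\geq0$, $\one^\T M\geq0$ and $M_{tj}\leq0$ for $t\neq j$.
\end{definition}

These matrices are the multipliers of the Zames--Falb IQC.

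\begin{lemma}[cf.~\cite{FS17,SE21}]\label{lem:iqc}
Let $f\in\cS_{\mu,L}$ have minimizer $0$, and let $M\in\cM_\tau$. If $w(t)=\nabla f(z(t))$ for all $t$, then
\[
(w-\mu z)^\T M(Lz-w)\geq0.
\]
\end{lemma}
\noindent\emph{The standard proof is given in the Appendix.}

\section{Problem Formulation}\label{sec:problem}
\noindent Performance is measured by the mean squared terminal error per coordinate.

\begin{problem}
Let $\xi$ be a random vector with mean $z_\star=0$ and covariance $I$. With $y$ generated by the feedback loop above, solve
\begin{equation}\label{prob:opt}\tag{$\mathcal H_2$-opt}
\operatorname*{minimize}_{G_1\in\cL^1,\,G_2}\ \ \sup_{f\in\cS_{\mu,L},\ z_\star=0}\ \tfrac1d\,\mathbb E\|y\|^2 .
\end{equation}
\end{problem}

To relax the problem, regard $\xi$ and $w$ as free variables, and let $z$ and $y$ stand for the expressions in~\eqref{eq:alg}. For a symmetric $P\in\R^{d\times d}$, define the quadratic form
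\begin{equation}\label{eq:phi}
\varphi(\xi,w):=2(w-\mu z)^\T M(Lz-w)+\|y\|^2-\xi^\T P\xi .
\end{equation}
The relaxed problem of~\cite{AGES26} is
\begin{equation}\label{prob:rel}\tag{$\mathcal H_2$-rel}
\operatorname*{minimize}_{\substack{G_1\in\cL^1,\ G_2,\\ M\in\cM_\tau,\ P}}\ \tfrac1d\tr(P)\quad\text{subject to}\quad\varphi\prec0 .
\end{equation}

\begin{remark}
For $d=1$, the constraint $\varphi\prec0$ is exactly the matrix inequality~\cite[(11)]{AGES26} that is convexified there. The multiplier displayed in~\cite[Lem.~2]{AGES26} has $M^\T$ in place of $M$. As $\cM_\tau$ is closed under transposition, this only affects which multipliers are called causal, and we follow~\cite[(11)]{AGES26}. The factor $1/d$ makes the normalization explicit: in~\cite{AGES26}, optimal values are compared after reduction to $d=1$.
\end{remark}

\section{Robust Analysis and Synthesis}\label{sec:main}

\subsection{Robust Analysis}
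\noindent The first result explains the role of the relaxation. It is derived in~\cite{AGES26} from moment matrices and Lagrange duality, but the usual IQC argument along a single trajectory is enough.

\begin{theorem}[{cf.~\cite[Thm.~1]{AGES26}}]\label{thm:bound}
The optimal value of~\eqref{prob:opt} is at most that of~\eqref{prob:rel}.
\end{theorem}
\begin{proof}
Along any run of the algorithm, $\varphi\preceq0$ and Lemma~\ref{lem:iqc} give $\|y\|^2\leq\xi^\T P\xi$. Take expectations.
\end{proof}

The relaxation does not depend on the dimension.

\begin{lemma}[{cf.~\cite[Cor.~1]{AGES26}}]\label{lem:dim}
Fix $G_1$, $G_2$ and $M$. If $P$ is feasible for~\eqref{prob:rel} in dimension $d$, then $p=\tr(P)/d$ is feasible in dimension one. If $p$ is feasible in dimension one, then $P=pI$ is feasible in dimension $d$.
\end{lemma}
\begin{proof}
On signals along the $i$-th coordinate axis, $\varphi$ is the one-dimensional form with $p=P_{ii}$. Averaging over $i$ gives the first claim. For $P=pI$, the form $\varphi$ is the sum of the one-dimensional forms of the $d$ coordinates, which gives the second.
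\end{proof}

From now on, $d=1$ and $P=p$.

\subsection{Robust Synthesis}
\noindent We can now state and prove the main theorem.

\begin{theorem}[{\cite[Thm.~2]{AGES26}}]\label{thm:main}
Problem~\eqref{prob:rel} with the additional constraint $M\in\cL^0$ is equivalent to the SDP
\begin{equation}\label{prob:cvx}\tag{$\mathcal H_2$-cvx}
\operatorname*{minimize}_{\substack{Q\in\cL^1,\ Q_2\in\R^{1\times\tau},\\ M\in\cM_\tau\cap\cL^0,\ p}}\ p\quad\text{subject to}\quad\Lambda\prec0,
\end{equation}
where $\Lambda$ is the symmetric matrix
\[
\Lambda:=\begin{pmatrix}
-2\mu L\one^\T M\one-p&\star&\star\\
LM\one-\mu(Q-M)^\T\one&\He(Q-M)&\star\\
1&Q_2&-1
\end{pmatrix}.
\]
More precisely, $M$ is nonsingular at every feasible point of~\eqref{prob:cvx}, and the formulas
\begin{equation}\label{eq:recover}
\begin{aligned}
G_1&=\bigl((L-\mu)I+\mu M^{-1}Q\bigr)^{-1}M^{-1}Q,\\
G_2&=Q_2(I-\mu G_1)
\end{aligned}
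\end{equation}
define a bijection between the two feasible sets that keeps $M$ and $p$. In particular, the two problems have the same optimal value, which is at least that of~\eqref{prob:rel}.
\end{theorem}

\begin{proof}
We link the variables of the two problems by
\begin{equation}\label{eq:link}
\begin{aligned}
(Q-M)(I-\mu G_1)&=M(LG_1-I),\\
Q_2(I-\mu G_1)&=G_2 .
\end{aligned}
\end{equation}
The quadratic form of $\Lambda$ at $(\xi,v,\eta)\in\R\times\R^\tau\times\R$ is
\begin{align*}
\Lambda[\xi,v,\eta]={}&2\,[v-\mu\one\xi]^\T\,[LM\one\xi+(Q-M)v]\\
&+2\eta\,[\xi+Q_2v]-\eta^2-p\xi^2 .
\end{align*}
Put $v=(I-\mu G_1)w$. By~\eqref{eq:alg} and~\eqref{eq:link}, the three brackets on the right are $w-\mu z$, $M(Lz-w)$ and $y$. Hence
\begin{equation}\label{eq:identity}
\boxed{\ \Lambda[\xi,v,\eta]=\varphi(\xi,w)-(\eta-y)^2 .\ }
\end{equation}
As $I-\mu G_1$ is triangular with unit diagonal, $(\xi,w,\eta-y)$ and $(\xi,v,\eta)$ are two coordinate systems on $\R^{\tau+2}$. So, under~\eqref{eq:link}, $\Lambda\prec0$ if and only if $\varphi\prec0$.

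It remains to solve~\eqref{eq:link}, whose first line expands to
\begin{equation}\label{eq:solve}
Q=\bigl((L-\mu)M+\mu Q\bigr)G_1 .
\end{equation}
Given an algorithm and a causal $M$, \eqref{eq:link} determines $Q_2$ and a causal $Q$, and then $Q\in\cL^1$ by~\eqref{eq:solve}. Given a feasible point of~\eqref{prob:cvx}, the diagonal entries $-2M_{tt}$ of $\Lambda$ are negative. Thus the triangular matrices $M$ and $(L-\mu)M+\mu Q$ are nonsingular. Now~\eqref{eq:solve} determines $G_1\in\cL^1$ and~\eqref{eq:link} determines $G_2$, with the result~\eqref{eq:recover}.
\end{proof}

\begin{remark}\label{rem:delay}
A gradient delay of $r-1$ steps, with $1\leq r\leq\tau$, means that $G_1\in\cL^r$ and that the last $r-1$ entries of $G_2$ vanish. If $Q$ and $Q_2$ are given the same zero patterns, the proof applies unchanged. Indeed, \eqref{eq:solve} transfers the first pattern, and right multiplication by a causal matrix preserves trailing zeros of a row vector.
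\end{remark}

\section{Explicit Solution}\label{sec:exact}
\noindent Theorem~\ref{thm:main} leaves room for a gap between~\eqref{prob:rel} and~\eqref{prob:cvx}. This supplementary section shows that there is none. Let $q:=\mu/L$. For $a\geq1$, the larger root $\theta$ of $(\theta-a)^2=q(\theta^2-1)$ is
\[
\psi(a):=\frac{a+\sqrt{q(a^2-1+q)}}{1-q}.
\]
The function $\psi$ is increasing, and $\psi(a)>a$. Set $\theta_0:=1$ and $\theta_{k+1}:=\psi(\theta_k)$.

\begin{theorem}\label{thm:value}
Let $1\leq r\leq\tau$ and $n:=\lfloor\tau/r\rfloor$. With the zero patterns of Remark~\ref{rem:delay}, both~\eqref{prob:rel} and~\eqref{prob:cvx} have optimal value $\theta_n^{-2}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Remark~\ref{rem:delay}, it suffices to bound~\eqref{prob:cvx} from above and~\eqref{prob:rel} from below. As in geometric descent~\cite{BLS15}, we use the long and short gradient steps
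\[
s:=z-w/\mu,\qquad x:=z-w/L=(1-q)z+qs .
\]
For $p>0$ and $N:=2\mu LM/p$, the form~\eqref{eq:phi} becomes
\begin{equation}\label{eq:F}
\varphi=y^2-pF,\qquad F:=\xi^2+s^\T Nx .
\end{equation}

\emph{Upper bound.} Put $B_k:=\theta_k^2-1$ and $\Delta_k:=\theta_{k+1}-\theta_k$. Then $B_0=0$ and
\[
\Delta_k^2=qB_{k+1},\qquad B_k+2\theta_k\Delta_k=(1-q)B_{k+1}.
\]
Let $z_k,s_k,x_k$ denote the values of $z,s,x$ at time $kr$, and set $z(t)=\xi$ at the times not used below. Starting from $y_0=x_{-1}=\xi$, define for $0\leq k<n$
\begin{equation}\label{eq:item}
\begin{aligned}
(1-q)B_{k+1}z_k&=B_kx_{k-1}+2\theta_k\Delta_ky_k,\\
\theta_{k+1}y_{k+1}&=\theta_ky_k+\Delta_ks_k,
\end{aligned}
\end{equation}
and output $y=y_n$. Both updates are affine combinations. By induction, $z_k-\xi$ and $y_k-\xi$ are therefore linear combinations of the $w(jr)$ with $j<k$, so~\eqref{eq:item} is an algorithm with the required zero patterns. Its two lines give, in turn,
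\begin{align*}
s_k(B_{k+1}x_k-B_kx_{k-1})&=s_k(2\theta_k\Delta_ky_k+\Delta_k^2s_k)\\
&=\theta_{k+1}^2y_{k+1}^2-\theta_k^2y_k^2 .
\end{align*}
Define $N$ by letting $s^\T Nx$ be the sum of the left-hand sides. This matrix is causal, and it is doubly hyperdominant because $0=B_0<\dots<B_n$. The sum telescopes to $F=\theta_n^2y^2$. Thus $\varphi=0$ for $p=\theta_n^{-2}$ and $M=pN/(2\mu L)$.

The matrices $Q,Q_2$ determined by~\eqref{eq:link} then give $\Lambda\preceq0$, by~\eqref{eq:identity}. The point $M=I$, $Q=0$, $Q_2=0$ gives $\Lambda\prec0$ for large $p$. Proper convex combinations of the two points are feasible for~\eqref{prob:cvx}, and their cost comes arbitrarily close to $\theta_n^{-2}$.

\emph{Lower bound.} Take any feasible point of~\eqref{prob:rel}, with $M$ not necessarily causal. Since the constraint is strict, we may add a small multiple of $I$ to $M$ and assume that all column sums are positive. From $\mu(\one\xi-s)=(I-\mu G_1)w$ we see that $(\xi,s)$ can replace $(\xi,w)$ as coordinates, and that
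\begin{equation}\label{eq:quiet}
s(t)=\xi\ \text{ for }t<m\quad\Longrightarrow\quad w(t)=0\ \text{ for }t<m .
\end{equation}
Evaluating $\varphi$ at $(\xi,s)=(1,0)$ shows $p>0$. By~\eqref{eq:F}, the form $F(\xi,s)$ is positive definite, so $\sqrt F$ is a norm.

For $0\leq k\leq n$, choose $h^k\in[0,1]^\tau$ such that, with $\lambda^k:=N^\T h^k$,
\[
h^k(t)=1\ \text{ for }t<kr,\qquad\lambda^k(t)=0\ \text{ for }t\geq kr .
\]
The second condition expresses $h^k(t)$ through the other entries, with nonnegative weights $-N_{jt}/N_{tt}$ of sum less than one. Hence $h^k$ exists by the contraction principle; it is the familiar vector of hitting probabilities of a killed Markov chain. For $t<kr$ we have $\lambda^k(t)\geq\sum_jN_{jt}>0$, so $\lambda^k\geq0$.

At $(\xi,s)=(1,h^k)$, \eqref{eq:quiet} gives $x(t)=1$ for $t<kr$. The norm $\nu_k$ of this point therefore satisfies
\[
\nu_k^2=1+\one^\T\lambda^k\geq1,\qquad\nu_0=1 .
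\]
The increment $e:=h^{k+1}-h^k$ satisfies $e\leq\one$ and vanishes for $t<kr$, so $(\lambda^k)^\T e=0$. At $(\xi,s)=(0,e)$, \eqref{eq:quiet} and $G_1\in\cL^r$ give $z(t)=0$, and hence $x(t)=qe(t)$, for $t<(k+1)r$. Both $\lambda^k$ and $\lambda^{k+1}$ vanish at all later times. Thus
\[
F(0,e)=q(\lambda^{k+1}-\lambda^k)^\T e\leq q\one^\T\lambda^{k+1}=q(\nu_{k+1}^2-1).
\]
The triangle inequality now yields $(\nu_{k+1}-\nu_k)^2\leq q(\nu_{k+1}^2-1)$. Hence $\nu_{k+1}\leq\psi(\nu_k)$, and $\nu_n\leq\theta_n$ by induction. Finally, $nr>\tau-r$, so~\eqref{eq:quiet} gives $y=1$ at $(1,h^n)$. There~\eqref{eq:F} shows $1<p\nu_n^2\leq p\theta_n^2$.
\end{proof}

For $r=1$, the method~\eqref{eq:item} is ITEM, with $\theta_k^2=1+qA_k$ in the notation of~\cite{TD23}, and the telescoping sum is a rewriting of the potential argument given there. For general $r$, it is ITEM run once every $r$ steps. Since $\theta_k$ increases strictly, the optimal value is below one, and it drops exactly when $\tau$ reaches a multiple of $r$.

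\section{Conclusion}\label{sec:conclusion}
\noindent The convex synthesis theorem of~\cite{AGES26} reduces to the identity~\eqref{eq:identity} and the triangular system~\eqref{eq:solve}, with or without delay. The resulting SDP has the value $\theta_{\lfloor\tau/r\rfloor}^{-2}$, and noncausal multipliers do not improve on it.

Our lower bound concerns the relaxation~\eqref{prob:rel}. It does not determine the value of~\eqref{prob:opt} in a fixed small dimension. We also leave open whether causal multipliers remain sufficient when the gradient passes through dynamics other than a pure delay.

\appendix[Proof of Lemma~\ref{lem:iqc}]
\noindent We follow the usual storage function argument, cf.~\cite{LRP16,SE21}. Put $\ell:=L-\mu$ and $g:=f-f(0)-\frac\mu2\|\cdot\|^2$. Then $g$ and $\frac\ell2\|\cdot\|^2-g$ are convex, $g(0)=0$ and $\nabla g(0)=0$. For $b\in\R^d$, set
\[
u:=\nabla g(b),\quad a:=\ell b-u,\quad V:=\ell g(b)-\tfrac12\|u\|^2,
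\]
and define $u',a',V'$ in the same way at a second point $b'$. The two convexity properties give, for every $c\in\R^d$,
\begin{align*}
g(b)+u^\T(c-b)&\leq g(c)\\
&\leq g(b')+u'^{\T}(c-b')+\tfrac\ell2\|c-b'\|^2 .
\end{align*}
With $c=b'+(u-u')/\ell$, this rearranges to
\[
V-V'\leq u^\T(a-a').
\]
Taking $b=0$ shows $V'\geq0$, and taking $b'=0$ shows $V\leq u^\T a$.

Let $u_t,a_t,V_t$ be these quantities at $b=z(t)$, so that $u_t=w(t)-\mu z(t)$ and $a_t=Lz(t)-w(t)$. The sign conditions on $M$ then give
\begin{align*}
\sum_{t,j}M_{tj}\,u_t^\T a_j
&=\sum_t(M\one)_t\,u_t^\T a_t-\sum_{t\neq j}M_{tj}\,u_t^\T(a_t-a_j)\\
&\geq\sum_t(M\one)_tV_t-\sum_{t\neq j}M_{tj}(V_t-V_j)\\
&=\sum_j(\one^\T M)_jV_j\ \geq\ 0,
\end{align*}
which is the claim.\hfill$\square$

\end{document}
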